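\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\newtcolorbox{bluebox}{colback=blue!3!white,colframe=blue!60!black}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ox}{\overline{x}}
\allowdisplaybreaks

\title{The Exact Trade-off between Unknown Byzantine Count\\ and Unknown Heterogeneity in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of Byzantine-robust federated learning with $n$ clients depends on the number $f$ of Byzantine clients and on the heterogeneity $G$ of the honest ones. The server may know neither. Chen, Zhang and Huang showed that for aggregators built to tolerate $\hat f\ge f$ Byzantine clients, the best squared error has order $\hat fG^2/(n-f-\hat f)$. This describes the error guarantees that are linear in $G$. We determine all possible guarantees. In every dimension, one aggregator can have error at most $r(f,G)$ simultaneously over an arbitrary set of pairs $(f,G)$ if and only if
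\[
r(f,G)+r(f',G')\ge\frac{\sqrt{f'}\,G+\sqrt{f}\,G'}{\sqrt{n-f-f'}}
\]
for any two of these pairs. The same inequality characterizes the error floors of arbitrary federated algorithms. In particular, when $G$ is known, the trade-off in estimating $f$ vanishes completely: one aggregator attains the optimal squared error $fG^2/(n-2f)$ for all $f<n/2$. When $f$ and $G$ are known to lie in intervals, we obtain the exact price of adaptation. The aggregator can be approximated by solving polynomially many second-order cone programs.
\end{abstract}

\section{Introduction}
In federated learning \citep{mcmahan2017}, a server trains a model from the updates of $n$ clients. When $f$ of them are Byzantine and send arbitrary vectors, the server replaces averaging by a robust aggregator. It cannot tell a Byzantine client from an honest client with unusual data. Hence some error remains, which depends on $f$ and on the heterogeneity $G$ of the honest gradients \citep{karimireddy2022,allouah2023fixing}.

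Most aggregators are tuned with an estimate $\hat f$ of $f$. \citet{chen2025} quantified the cost of this estimate. For $f\le\hat f$, they proved that every $(\hat f,\hat\kappa)$-robust aggregator has worst-case squared error at least $\frac{\hat f}{n-f-\hat f}G^2$, and that one such aggregator stays within a factor $84$ of this value. This can be far larger than the error of order $\frac{f}{n-2f}G^2$ available to a server that knows $f$.

However, $(\hat f,\hat\kappa)$-robustness is a particular requirement. It demands zero error when $G=0$, and it makes no use of information about $G$. A server could prefer other guarantees, for instance a small additional error on homogeneous data in return for a much smaller error under light attacks. This leads to a more general question.
\begin{bluebox}
\textit{\textbf{Q:} For which functions $r(f,G)$ is there a single algorithm, given neither $f$ nor $G$, whose error is always at most $r(f,G)$?}
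\end{bluebox}

\subsection{Our Contributions}
We answer this question exactly, for every $n$, every dimension and every set of candidate pairs $(f,G)$. A function $r$ is attainable by an aggregator if and only if it satisfies one explicit inequality for any two candidates (Theorem \ref{thm:main}). The trade-off of \citet{chen2025}, with $1$ in place of $84$, is the special case in which $r$ is linear in $G$. The same condition characterizes the error floors of federated learning: the lower bound holds for all algorithms, and Federated Robust Averaging attains it (Theorems \ref{thm:lower} and \ref{thm:upper}).

Nonlinear guarantees can go below the lower bound of \citet{chen2025}. If $G$ is known, then not knowing $f$ costs nothing, not even a constant factor (Theorem \ref{thm:free}). If both are known to lie in intervals, we compute the exact cost, which is governed by the smaller of the two uncertainties (Theorem \ref{thm:price}). Our aggregator is defined through exponentially many subsets of clients, and we show how to approximate it by convex programs of polynomial size (Theorem \ref{thm:compute}). The main technical step is a lossless reduction from many candidate honest sets in $\R^d$ to two sets on the real line.

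\subsection{Related Works}
\citet{allouah2023fixing} introduced $(f,\kappa)$-robustness, proved $\kappa\ge\frac{f}{n-2f}$, and matched its order by nearest neighbor mixing. \citet{bareilles2026} sharpened the coefficients of Krum and MultiKrum, and \citet{gaucher2026} obtained $\kappa=\frac{2f}{n-3f}$ with a Huber estimator. Overestimation of $f$ was analyzed by \citet{yang2025} for $f=0$, by \citet{chen2025} for all $f\le\hat f$, and by \citet{wang2026} for two specific aggregators. For a fixed pair $(f,G)$, error floors of learning algorithms are known up to constant factors \citep{karimireddy2022,allouah2023tight,ruan2026}.

In robust statistics, the closest work is \citet{jain2022}. They remove the need to know the corruption level at the cost of a factor $2$ in the error, and show that no black-box method does better. They also show that a scalar mean can be estimated at the optimal order when either the corruption level or the variance is known, but not when both are arbitrary. Thus the qualitative tension between $f$ and $G$ is known, and our contribution is its complete and exact description. \citet{dalalyan2022} adapt to the corruption level by a method of Lepski type, with a factor $3$.

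\section{Preliminaries}
\textbf{Federated Learning Problem with Byzantine Clients: } Let $[n]=\{1,\ldots,n\}$. An unknown set $\cH\subset[n]$ of $n-f$ clients is honest, where $0\le f<\frac n2$. Each honest client $k$ holds a loss $\ell_k:\R^d\to\R$, and the goal is
\begin{align}
\min_{w\in\R^d}\Big\{\ell_\cH(w)=\frac1{|\cH|}\sum_{k\in\cH}\ell_k(w)\Big\}.\label{eq:problem}
\end{align}
The other $f$ clients may collude and send anything.\\

\noindent\textbf{Federated Robust Averaging (FedRo) Algorithm: } Fix a stepsize $\gamma>0$, a number $H\ge1$ of local steps and an aggregator $\cA:(\R^d)^n\to\R^d$. In round $t=0,\ldots,T-1$, each honest client sets $w_{t,0}^{(k)}=w_t$, computes
\begin{align}
w_{t,h+1}^{(k)}=w_{t,h}^{(k)}-\gamma\nabla\ell_k(w_{t,h}^{(k)}),\qquad h=0,\ldots,H-1,\label{eq:local}
\end{align}
and uploads $w_t^{(k)}=w_{t,H}^{(k)}$. Byzantine uploads are arbitrary. The server sets
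\begin{align}
w_{t+1}=w_t-\gamma H\,\cA\Big(\Big\{\frac{w_t-w_t^{(k)}}{\gamma H}\Big\}_{k=1}^n\Big).\label{eq:server}
\end{align}
This is the algorithm studied by \citet{chen2025}, with the aggregator rescaled so that its inputs are on the scale of gradients.

\section{Aggregation Error Analysis}\label{sec:agg}
For $x=(x_1,\ldots,x_n)\in(\R^d)^n$ and nonempty $S\subset[n]$, write
\[
\ox_S=\frac1{|S|}\sum_{i\in S}x_i,\qquad \sigma_S^2=\frac1{|S|}\sum_{i\in S}\|x_i-\ox_S\|^2 .
\]
An aggregator is $(f,\kappa)$-robust if $\|\cA(x)-\ox_S\|^2\le\kappa\sigma_S^2$ for all $x$ and all $S$ of size $n-f$ \citep{allouah2023fixing}. The next definition allows any dependence on $f$ and on the heterogeneity.

\begin{definition}[Error profile]\label{def:profile}
A scenario is a pair $(f,G)$ with an integer $0\le f<\frac n2$ and a real $G\ge0$. An error profile is a function $r:\Theta\to[0,\infty)$ on a nonempty set $\Theta$ of scenarios. An aggregator $\cA$ attains $r$ if
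\begin{align}
\|\cA(x)-\ox_S\|\le r(f,G)\label{eq:attain}
\end{align}
for all $(f,G)\in\Theta$, all $x\in(\R^d)^n$ and all $S\subset[n]$ with $|S|=n-f$ and $\sigma_S\le G$.
\end{definition}

The set $\Theta$ describes what the server considers possible. The aggregator may depend on $\Theta$ and $r$, but it is not told which scenario holds. We denote by $\hat f$ the largest $f$ occurring in $\Theta$, and put
\[
\lambda_f=\sqrt{\frac{\hat f}{n-f-\hat f}},\qquad r^\star(f,G)=\sqrt{\frac{f}{n-2f}}\,G .
\]
Table \ref{table:compare} compares earlier guarantees with those of this section.

\begin{table}[h]
\centering\small
\caption{Guarantees on the squared aggregation error, divided by $G^2$. In the third row, $\kappa_f$ is a nondecreasing sequence of coefficients achieved with known $f$. The constant $C^\star$ is given by Eq.~(\ref{eq:price}).}\label{table:compare}
\renewcommand{\arraystretch}{1.4}
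\begin{tabular}{llcl}
\hline
 & Server knows & Guarantee & Optimality\\\hline
\citet{gaucher2026} & $f<n/3$ & $\frac{2f}{n-3f}$ & lower bound $\frac f{n-2f}$\\
\citet{chen2025} & $\hat f\ge f$ & $\frac{84\hat f}{n-f-\hat f}$ & within $84$ among linear profiles\\
Method of \citet{jain2022} & $G$ & $4\kappa_f$ & loses a factor of at least $4$\\\hline
Theorem \ref{thm:free} & $G$ & $\frac f{n-2f}$ & exact\\
Theorem \ref{thm:price} & intervals for $f,G$ & $(C^\star)^2\frac f{n-2f}$ & exact\\
Theorem \ref{thm:main} & any set $\Theta$ & $r(f,G)^2/G^2$ & attainable iff Eq.~(\ref{eq:compat}) holds\\\hline
\end{tabular}
\end{table}

\subsection{Characterization of the Attainable Error Profiles}
\begin{definition}[Compatible profile]
A profile $r$ is compatible if for all $(f,G),(f',G')\in\Theta$, distinct or not,
\begin{align}
r(f,G)+r(f',G')\ge D(f,G;f',G')\overset{\rm def}{=}\frac{\sqrt{f'}\,G+\sqrt f\,G'}{\sqrt{n-f-f'}}.\label{eq:compat}
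\end{align}
\end{definition}

For each $f$ occurring in $\Theta$, we extend $r$ to all heterogeneity levels $\sigma\ge0$ by
\begin{align}
\bar r(f,\sigma)=\inf_{G:(f,G)\in\Theta}\big\{r(f,G)+\lambda_f(\sigma-G)_+\big\},\label{eq:ext}
\end{align}
where $u_+=\max(u,0)$. The function $\bar r(f,\cdot)$ is nonnegative, nondecreasing and $\lambda_f$-Lipschitz, and $\bar r\le r$ on $\Theta$. Let $\cS$ be the family of sets $S\subset[n]$ such that $n-|S|$ occurs in $\Theta$. Our aggregator is
\begin{align}
\cA_r(x)\in\mathop{\arg\min}_{z\in\R^d}\ \max_{S\in\cS}\big\{\|z-\ox_S\|-\bar r(n-|S|,\sigma_S)\big\}.\label{eq:agg}
\end{align}
The objective is convex and coercive, and we take the minimizer of least norm.

\begin{thm}\label{thm:main}
For any $n,d\ge1$ and any profile $r$ on any set $\Theta$ of scenarios, the following hold.
\begin{enumerate}
\item If some aggregator attains $r$, then $r$ is compatible. This remains true for randomized aggregators that satisfy Eq.~(\ref{eq:attain}) in expectation.\label{item:nec}
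\item If $r$ is compatible, then $\cA_r$ attains $r$. Moreover, $\|\cA_r(x)-\ox_S\|\le\bar r(n-|S|,\sigma_S)$ for all $x$ and all $S\in\cS$.\label{item:suf}
\end{enumerate}
\end{thm}

\noindent\textbf{Remark: } The attainable profiles depend neither on the dimension nor on the use of randomness. Taking two equal scenarios in Eq.~(\ref{eq:compat}) gives $r\ge r^\star$, so $r^\star$ is the optimal error of a server that knows both $f$ and $G$. For $\Theta=\{0,\ldots,\hat f\}\times[0,\infty)$, the linear profile $\sqrt{\kappa_f}\,G$ is compatible exactly when $\kappa_f\ge\frac{\hat f}{n-f-\hat f}$ for all $f$. Necessity follows from $(f',G')=(\hat f,0)$, and sufficiency from comparing the coefficients of $G$ and $G'$. This gives the bounds in Theorem 2 of \citet{chen2025} with matching constants.

The theorem also identifies the Pareto frontier. An attainable $r$ admits no pointwise improvement if and only if $r(\theta)=\sup_{\theta'\in\Theta}[D(\theta;\theta')-r(\theta')]$ for every $\theta\in\Theta$. Indeed, if the two sides differ by $g>0$ at some $\theta$, then lowering $r(\theta)$ by $g/2$ preserves Eq.~(\ref{eq:compat}). If they always agree, then a compatible $r'\le r$ satisfies $r'(\theta)\ge\sup_{\theta'}[D(\theta;\theta')-r(\theta')]=r(\theta)$. This is the argument of \citet{isbell1964} for extremal functions on metric spaces.

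\subsection{Aggregation Error with Information on the Heterogeneity}
\begin{thm}\label{thm:free}
If $(f-f')(G-G')\ge0$ for all $(f,G),(f',G')\in\Theta$, then $r^\star$ is attainable on $\Theta$. In particular, for any $\hat f<\frac n2$ and $\hat G\ge0$ there is one aggregator $\cA$ such that for all $f\le\hat f$, all $x$ and all $S$ of size $n-f$,
\begin{align}
\|\cA(x)-\ox_S\|\le\sqrt{\frac f{n-2f}}\,\hat G+\sqrt{\frac{\hat f}{n-f-\hat f}}\,(\sigma_S-\hat G)_+ .\label{eq:free}
\end{align}
\end{thm}

\noindent\textbf{Remark: } In Eq.~(\ref{eq:free}), overestimating $f$ is charged only on the part of the heterogeneity that exceeds $\hat G$. A server that knows $G$ can take $\hat G=G$ and $\hat f=\lceil n/2\rceil-1$. It then never underestimates $f$, and has the optimal error for every $f$. For example, let $n=101$, $\hat f=50$ and $f=1$. Every $(\hat f,\hat\kappa)$-robust aggregator has worst-case squared error at least $G^2$, whereas Eq.~(\ref{eq:free}) gives $G^2/99$.

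More generally, whenever $f<\hat f$ and $0<\hat G\le\sigma_S$, the right side of Eq.~(\ref{eq:free}) is strictly below the lower bound $\lambda_f\sigma_S$ of \citet{chen2025}. There is no contradiction, because our aggregator may have positive error when $\sigma_S=0$ and so is not $(\hat f,\hat\kappa)$-robust.

\begin{thm}\label{thm:price}
Let $\Theta=\{f_0,\ldots,\hat f\}\times[G_0,G_1]$ with $1\le f_0\le\hat f<\frac n2$ and $0<G_0\le G_1$. Put $K=G_1/G_0$ and $J=(\hat f/f_0)^{1/2}$. The least $C$ for which $Cr^\star$ is attainable on $\Theta$ is
\begin{align}
C^\star=\max_{f_0\le f\le f'\le\hat f}\ \frac{(K\sqrt{f'}+\sqrt f)/\sqrt{n-f-f'}}{K\sqrt{f/(n-2f)}+\sqrt{f'/(n-2f')}}.\label{eq:price}
\end{align}
With $\chi=(1-2\hat f/n)^{1/2}$, it satisfies $\chi\frac{KJ+1}{K+J}\le C^\star\le\chi^{-1}\frac{KJ+1}{K+J}$.
\end{thm}

\noindent\textbf{Remark: } The ratio $\frac{KJ+1}{K+J}$ is symmetric in $K$ and $J$, and lies between $\frac12\min(K,J)$ and $\min(K,J)$. Thus, for $\hat f/n$ bounded away from $\frac12$, the cost of overestimating $f$ reaches its full order only when the uncertainty $K$ about $G$ is at least of order $J$.

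\subsection{Computing the Aggregator}
\begin{thm}\label{thm:compute}
Let $r$ be compatible, $\varepsilon\in(0,1]$ and $\delta>0$. Given $x$, put $B=\max_{i,j}\|x_i-x_j\|$ and $\Lambda=\log(2+nB/\delta)$. A point $z$ with
\begin{align}
\|z-\ox_S\|\le(1+\varepsilon)\,\bar r(n-|S|,\sigma_S)+\varepsilon\sigma_S+\delta\qquad\text{for all }S\in\cS\label{eq:compute}
\end{align}
can be found by solving $\mathcal O(n^2\varepsilon^{-6}\Lambda)$ second-order cone programs. The size of each program and the number of evaluations of $\bar r$ are polynomial in $n$, $d$, $1/\varepsilon$ and $\Lambda$.
\end{thm}

\noindent\textbf{Remark: } The theorem removes the enumeration of subsets in Eq.~(\ref{eq:agg}), and the Byzantine clients affect the cost only through $\log B$. It counts exactly solved cone programs. We do not analyze bit complexity, and the exponents are not optimized.

\subsection{Proof Sketch for Item \ref{item:suf} of Theorem \ref{thm:main}}
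We must show that the balls with centers $\ox_S$ and radii $\bar r(n-|S|,\sigma_S)$ have a common point. Comparing two means through the intersection of their index sets, as in the resilience argument of \citet{steinhardt2018}, shows that any two of the balls meet. This suffices for $d=1$. In higher dimensions, pairwise intersecting balls need not have a common point, and the classical argument of Jung inflates the radii by up to $\sqrt2$. Coordinate-wise aggregation does not help, since the squares of a general profile do not add up over coordinates.

As in the usual proof of Kirszbraun's theorem, we consider the minimizer $z$ in Eq.~(\ref{eq:agg}). If it misses a ball, then $0$ is a convex combination of the directions from $z$ to the most violated centers. The key lemma exploits that all these centers are averages of the same $n$ vectors.

\begin{lemma}\label{lemma:cut}
Let $y_1,\ldots,y_n\in\R^d$, and let $\cF$ be a family of sets $S\subset[n]$ with $v_S=\sum_{i\in S}y_i\ne0$. If $0$ lies in the convex hull of $\{v_S/\|v_S\|:S\in\cF\}$, then some $S,S'\in\cF$ satisfy
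\[
\|v_S\|+\|v_{S'}\|\le\sum_{i\in S\triangle S'}\|y_i\| .
\]
\end{lemma}

We apply it to $y_i=x_i-z$. The resulting inequality allows us to place the clients on a line, no farther from $z$ than before, so that the means of $S$ and $S'$ lie on opposite sides of $z$ and no closer to it than before. Neither variance increases, and the scalar bound applies. The next lemma records this step. We state it with weights, which are needed for Theorem \ref{thm:compute}.

\begin{lemma}\label{lemma:line}
Let $\omega$ be a nonnegative measure of total mass $n$ on a finite set $\Omega$, and let $\rho:\Omega\to[0,\infty)$. Let $(f,G),(f',G')$ be scenarios, let $R,R'\ge0$, and let $S,S'\subset\Omega$ have masses $n-f$ and $n-f'$. Suppose that
\begin{align}
\int_S\rho\,d\omega\ge(n-f)R,\qquad\int_S\rho^2\,d\omega\le(n-f)(G^2+R^2),\label{eq:line1}
\end{align}
that the same holds for $(S',f',G',R')$, and that
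\begin{align}
(n-f)R+(n-f')R'\le\int_{S\triangle S'}\rho\,d\omega.\label{eq:line2}
\end{align}
Then $R+R'\le D(f,G;f',G')$.
\end{lemma}

With $R=\|z-\ox_S\|$ and $R'=\|z-\ox_{S'}\|$, this contradicts compatibility. Appendix \ref{app:main} gives the full proof.

\subsection{Summary: Trade-off between $f$ and $G$ for Aggregators}
Every obstruction to a family of guarantees comes from two scenarios. In Eq.~(\ref{eq:compat}), the heterogeneity of each scenario is multiplied by the square root of the Byzantine count of the \emph{other} one. Hence conflicts arise only between a scenario with fewer Byzantine clients and higher heterogeneity, and a scenario with more Byzantine clients and lower heterogeneity. The trade-off of \citet{chen2025} is the conflict between $(f,G)$ and $(\hat f,0)$. We next show that multiple rounds of communication do not change this picture.

\section{Convergence Analysis}
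We use the assumptions of \citet{chen2025} on problem (\ref{eq:problem}), allowing also $G=0$.
\begin{assum}[Loss bound]\label{a:bound}
$\ell^*=\inf_w\ell_\cH(w)$ is finite.
\end{assum}
\begin{assum}[Smoothness]\label{a:smooth}
For each $k\in\cH$, the gradient $\nabla\ell_k$ is $L$-Lipschitz.
\end{assum}
\begin{assum}[Heterogeneity bound]\label{a:hetero}
$\frac1{|\cH|}\sum_{k\in\cH}\|\nabla\ell_k(w)-\nabla\ell_\cH(w)\|^2\le G^2$ for all $w$.
\end{assum}
\begin{assum}[Polyak-{\L}ojasiewicz condition]\label{a:PL}
For some $0<\mu\le L$ and all $w$, we have $\|\nabla\ell_\cH(w)\|^2\ge2\mu[\ell_\cH(w)-\ell^*]$.
\end{assum}
A problem is \emph{in scenario $(f,G)$} if it has $f$ Byzantine clients and satisfies Assumption \ref{a:hetero} with the constant $G$.

\subsection{Lower Bound for Arbitrary Algorithms}
Here an algorithm is any protocol, possibly randomized, in which the server outputs $\hat w_T$ after $T$ rounds. Each honest client knows only its own loss, and messages and local computation are unrestricted. The protocol may depend on $\Theta,r,L,\mu$ and $T$, but it is told neither $\cH$ nor the scenario.

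\begin{thm}[Lower bound]\label{thm:lower}
Fix $0<\mu\le L$ and a profile $r$ on $\Theta$. Suppose that for every $(f,G)\in\Theta$, every problem in scenario $(f,G)$ satisfying Assumptions \ref{a:bound}--\ref{a:PL}, and every Byzantine strategy, an algorithm guarantees
\[
\limsup_{T\to\infty}\E\|\nabla\ell_\cH(\hat w_T)\|^2\le r(f,G)^2\qquad\text{or}\qquad\limsup_{T\to\infty}\E[\ell_\cH(\hat w_T)-\ell^*]\le\frac{r(f,G)^2}{2\mu}.
\]
Then $r$ is compatible.
\end{thm}

\subsection{Convergence Rate for Compatible Profiles}
\begin{thm}[Upper bound]\label{thm:upper}
Let $r$ be compatible. Run FedRo with $\cA_r$ and a stepsize such that $\gamma LH\le1$ and $\zeta=(1+\lambda_{\hat f})\gamma L(H-1)<1$. Suppose the number $f$ of Byzantine clients occurs in $\Theta$, and Assumptions \ref{a:bound}--\ref{a:hetero} hold with some $G\ge0$. Then
\begin{align}
\frac1T\sum_{t=0}^{T-1}\|\nabla\ell_\cH(w_t)\|^2\le\frac{2[\ell_\cH(w_0)-\ell^*]}{(1-\zeta)\gamma HT}+\Big(\frac{\bar r(f,G)+\zeta G}{1-\zeta}\Big)^2.\label{eq:grad}
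\end{align}
If Assumption \ref{a:PL} also holds, then
\begin{align}
\ell_\cH(w_T)-\ell^*\le\big(1-(1-\zeta)\mu\gamma H\big)^T[\ell_\cH(w_0)-\ell^*]+\frac1{2\mu}\Big(\frac{\bar r(f,G)+\zeta G}{1-\zeta}\Big)^2.\label{eq:gap}
\end{align}
\end{thm}

\noindent\textbf{Remark: } For $H=1$ and $\gamma=1/L$ we have $\zeta=0$. For $(f,G)\in\Theta$, the two floors are then at most $r(f,G)^2$ and $r(f,G)^2/(2\mu)$, and they are approached at the rates $\mathcal O(1/T)$ and $(1-\mu/L)^T$. For any $H$, the stepsize $\gamma=[2(1+\lambda_{\hat f})LHT^{1/3}]^{-1}$ gives the same floors as $T\to\infty$. Neither stepsize depends on $f$ or $G$. The proof uses only that $\bar r(f,\cdot)$ is nondecreasing and Lipschitz. It therefore covers the aggregator of Theorem \ref{thm:compute}, with $\bar r$ replaced by the right side of Eq.~(\ref{eq:compute}) and $\lambda_{\hat f}$ by $(1+\varepsilon)\lambda_{\hat f}+\varepsilon$.

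\subsection{Summary: Trade-off between $f$ and $G$ for Federated Learning}
Let FedRo output a uniformly random iterate for Eq.~(\ref{eq:grad}) and the last iterate for Eq.~(\ref{eq:gap}). Theorems \ref{thm:lower} and \ref{thm:upper} then show that the floors $r^2$ for the squared gradient, and $r^2/(2\mu)$ for the optimality gap, are achievable on $\Theta$ exactly when $r$ is compatible. Theorems \ref{thm:free} and \ref{thm:price} thus carry over to federated learning with the same constants.\\

\noindent\textbf{Comparison with Related Works: } The convergence lower bound of \citet{chen2025} concerns FedRo with an $(\hat f,\hat\kappa)$-robust aggregator. Their gradient floor is $90\kappa G^2$ with $\kappa=\frac{84\hat f}{n-f-\hat f}$. Our bounds match each other exactly, and cover all algorithms and all profiles. The lower bound uses the indistinguishability method of \citet{karimireddy2022} and \citet{allouah2023tight}, applied to two different scenarios. The upper bound treats the aggregate as an inexact gradient, following \citet{ajalloeian2020} and \citet{gaucher2026}. The new ingredient in both is Theorem \ref{thm:main}.

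\section{Conclusion}
One inequality between pairs of scenarios determines every error guarantee that an aggregator or a federated algorithm can offer in terms of $f$ and $G$. It shows that the cost of estimating the number of Byzantine clients is due entirely to uncertainty about the heterogeneity. Our results are theoretical and assume exact local gradients. Stochastic gradients and a practical implementation of the aggregator remain open.

\begin{thebibliography}{99}
\bibitem[Ajalloeian and Stich(2020)]{ajalloeian2020} A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
\bibitem[Allouah et~al.(2023a)]{allouah2023fixing} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. \emph{AISTATS}, 2023.
\bibitem[Allouah et~al.(2023b)]{allouah2023tight} Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot and G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. \emph{NeurIPS}, 2023.
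\bibitem[Bareilles et~al.(2026)]{bareilles2026} G. Bareilles, W. Bouaziz, J. Fageot and E.-M. El-Mhamdi. Byzantine machine learning: MultiKrum and an optimal notion of robustness. arXiv:2602.03899, 2026.
\bibitem[Chen et~al.(2025)]{chen2025} Z. Chen, S. Zhang and H. Huang. Trade-off in estimating the number of Byzantine clients in federated learning. arXiv:2510.04432, 2025.
\bibitem[Cherapanamjeri et~al.(2019)]{cherapanamjeri2019} Y. Cherapanamjeri, N. Flammarion and P. L. Bartlett. Fast mean estimation with sub-Gaussian rates. \emph{COLT}, 2019.
\bibitem[Dalalyan and Minasyan(2022)]{dalalyan2022} A. S. Dalalyan and A. Minasyan. All-in-one robust estimator of the Gaussian mean. \emph{Annals of Statistics}, 50(2), 2022.
\bibitem[Gaucher et~al.(2026)]{gaucher2026} R. Gaucher, A. Dieuleveut and H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.
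\bibitem[Goffin(1977)]{goffin1977} J.-L. Goffin. On convergence rates of subgradient optimization methods. \emph{Mathematical Programming}, 13, 1977.
\bibitem[Isbell(1964)]{isbell1964} J. R. Isbell. Six theorems about injective metric spaces. \emph{Commentarii Mathematici Helvetici}, 39, 1964.
\bibitem[Jain et~al.(2022)]{jain2022} A. Jain, A. Orlitsky and V. Ravindrakumar. Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453, 2022.
\bibitem[Karimireddy et~al.(2022)]{karimireddy2022} S. P. Karimireddy, L. He and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. \emph{ICLR}, 2022.
\bibitem[McMahan et~al.(2017)]{mcmahan2017} B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem[Ruan et~al.(2026)]{ruan2026} B. Ruan, X. Wang and Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.
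\bibitem[Steinhardt et~al.(2018)]{steinhardt2018} J. Steinhardt, M. Charikar and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.
\bibitem[Sturm and Zhang(2003)]{sturm2003} J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. \emph{Mathematics of Operations Research}, 28(2), 2003.
\bibitem[Wang et~al.(2026)]{wang2026} Z.-Y. Wang et al. Enhanced Byzantine-robust federated learning via truncated-quadratic loss for heterogeneous data. arXiv:2607.10970, 2026.
\bibitem[Yang et~al.(2025)]{yang2025} Y.-R. Yang, C.-W. Shi and W.-J. Li. On the tension between Byzantine robustness and no-attack accuracy in distributed learning. \emph{ICML}, 2025.
\end{thebibliography}

\newpage
\appendix
\part*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\subsection{Proof of Item \ref{item:nec}}\label{app:nec}
Fix $(f,G),(f',G')\in\Theta$ and a unit vector $e\in\R^d$. Let $N=n-f-f'\ge1$, and partition $[n]$ into sets $I,P,P'$ of sizes $N,f',f$. Define
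\[
x_i=0\ \ (i\in I),\qquad x_i=\frac{(n-f)G}{\sqrt{f'N}}\,e\ \ (i\in P),\qquad x_i=-\frac{(n-f')G'}{\sqrt{fN}}\,e\ \ (i\in P'),
\]
where nothing is defined for an empty set. The sets $S=I\cup P$ and $S'=I\cup P'$ have sizes $n-f$ and $n-f'$. If $f'>0$, then
\[
\ox_S=\sqrt{\frac{f'}N}\,Ge,\qquad\sigma_S^2=\frac{f'N}{(n-f)^2}\cdot\frac{(n-f)^2G^2}{f'N}=G^2 .
\]
If $f'=0$, the formula for $\ox_S$ still holds and $\sigma_S=0$. In the same way, $\ox_{S'}=-\sqrt{f/N}\,G'e$ and $\sigma_{S'}\le G'$. Both guarantees apply to this single input, so
\[
D(f,G;f',G')=\|\ox_S-\ox_{S'}\|\le\E\|\cA(x)-\ox_S\|+\E\|\cA(x)-\ox_{S'}\|\le r(f,G)+r(f',G').
\]

\subsection{Proof of Item \ref{item:suf}}\label{app:suf}
We first check that $\bar r$ is compatible. Let $(f,G),(f',G')\in\Theta$ and $\sigma,\sigma'\ge0$. Since $f,f'\le\hat f$, we have $\frac{f'}{n-f-f'}\le\lambda_f^2$ and $\frac{f}{n-f-f'}\le\lambda_{f'}^2$. Therefore
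\begin{align*}
D(f,\sigma;f',\sigma')&\le D(f,G;f',G')+\lambda_f(\sigma-G)_++\lambda_{f'}(\sigma'-G')_+\\
&\le\big[r(f,G)+\lambda_f(\sigma-G)_+\big]+\big[r(f',G')+\lambda_{f'}(\sigma'-G')_+\big].
\end{align*}
Taking the infimum over $G$ and $G'$ gives
\begin{align}
D(f,\sigma;f',\sigma')\le\bar r(f,\sigma)+\bar r(f',\sigma').\label{eq:extcompat}
\end{align}

Let $z=\cA_r(x)$, and let $\tau$ be the minimum value in Eq.~(\ref{eq:agg}). Suppose $\tau>0$. Let $\cF\subset\cS$ consist of the sets attaining the maximum at $z$. Each $S\in\cF$ satisfies
\begin{align}
R_S\overset{\rm def}{=}\|\ox_S-z\|=\bar r(n-|S|,\sigma_S)+\tau>0.\label{eq:active}
\end{align}
The corresponding terms of the maximum are thus differentiable at $z$. By the optimality condition for a maximum of finitely many convex functions, $0$ lies in the convex hull of $\{(\ox_S-z)/R_S:S\in\cF\}$.

Put $y_i=x_i-z$ and $\rho_i=\|y_i\|$, so that $v_S=|S|(\ox_S-z)$. Lemma \ref{lemma:cut} gives $S,S'\in\cF$ with
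\[
|S|R_S+|S'|R_{S'}\le\sum_{i\in S\triangle S'}\rho_i .
\]
We also have $\sum_{i\in S}\rho_i\ge\|v_S\|=|S|R_S$ and $\sum_{i\in S}\rho_i^2=|S|(\sigma_S^2+R_S^2)$, and likewise for $S'$. Let $f=n-|S|$ and $f'=n-|S'|$. Then
\[
R_S+R_{S'}\overset{(a)}{\le}D(f,\sigma_S;f',\sigma_{S'})\overset{(b)}{\le}\bar r(f,\sigma_S)+\bar r(f',\sigma_{S'})\overset{(c)}{=}R_S+R_{S'}-2\tau,
\]
where (a) is Lemma \ref{lemma:line} for the counting measure on $[n]$, (b) is Eq.~(\ref{eq:extcompat}), and (c) is Eq.~(\ref{eq:active}). This is a contradiction, so $\tau\le0$. That is, $\|z-\ox_S\|\le\bar r(n-|S|,\sigma_S)$ for all $S\in\cS$.

Finally, if $(f,G)\in\Theta$, $|S|=n-f$ and $\sigma_S\le G$, then $\bar r(f,\sigma_S)\le r(f,G)$ by Eq.~(\ref{eq:ext}). Hence $\cA_r$ attains $r$.

\subsection{Proof of Lemma \ref{lemma:cut}}
Let $e_S=v_S/\|v_S\|$. Choose weights $\nu_S\ge0$ with $\sum_S\nu_S=1$ and $\sum_S\nu_Se_S=0$, where all sums over sets run over $\cF$. Define
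\[
\pi_{SS'}=\nu_S\nu_{S'}\big(1-\langle e_S,e_{S'}\rangle\big).
\]
These numbers are nonnegative and symmetric, and $\sum_{S'}\pi_{SS'}=\nu_S$. So $\pi$ is a probability distribution on $\cF\times\cF$ with both marginals equal to $\nu$.

For $i\in[n]$, put $p_i=\sum_{S\ni i}\nu_S$ and $a_i=\sum_{S\ni i}\nu_Se_S=-\sum_{S\not\ni i}\nu_Se_S$. The two expressions for $a_i$ give $\|a_i\|\le p_i$ and $\|a_i\|\le1-p_i$. Hence
\begin{align}
\sum_{S\ni i}\sum_{S'\not\ni i}\pi_{SS'}=p_i(1-p_i)+\|a_i\|^2=\|a_i\|+(p_i-\|a_i\|)(1-p_i-\|a_i\|)\ge\|a_i\|.\label{eq:cut}
\end{align}
It follows that
\begin{align*}
\sum_{S,S'}\pi_{SS'}\big(\|v_S\|+\|v_{S'}\|\big)&=2\sum_S\nu_S\langle e_S,v_S\rangle=2\sum_{i=1}^n\langle a_i,y_i\rangle\\
&\overset{(a)}{\le}2\sum_{i=1}^n\|y_i\|\sum_{S\ni i}\sum_{S'\not\ni i}\pi_{SS'}\overset{(b)}{=}\sum_{S,S'}\pi_{SS'}\sum_{i\in S\triangle S'}\|y_i\|,
\end{align*}
where (a) uses the Cauchy--Schwarz inequality and Eq.~(\ref{eq:cut}), and (b) uses the symmetry of $\pi$. The claimed inequality holds on average under $\pi$, so it holds for some pair.

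\subsection{Proof of Lemma \ref{lemma:line}}
Let $I=S\cap S'$, $V=(n-f)R$ and $V'=(n-f')R'$. Let $a,a',m$ be the integrals of $\rho$ over $S\setminus S'$, $S'\setminus S$ and $I$. Eqs.~(\ref{eq:line1}) and (\ref{eq:line2}) give
\[
V-a\le m,\qquad a'-V'\ge-m,\qquad V-a\le a'-V' .
\]
So the interval $[V-a,a'-V']$ is nonempty and meets $[-m,m]$. Choose $u\in[-1,1]$ with $V-a\le um\le a'-V'$. Define a real function $\xi$ on $S\cup S'$ by
\[
\xi=\rho\ \text{ on }S\setminus S',\qquad\xi=u\rho\ \text{ on }I,\qquad\xi=-\rho\ \text{ on }S'\setminus S .
\]
Write $\overline\xi_A$ for its $\omega$-average over a set $A$. Then
\[
\overline\xi_S=\frac{a+um}{n-f}\ge R,\qquad\overline\xi_{S'}=\frac{um-a'}{n-f'}\le-R' .
\]
Since $|\xi|\le\rho$, the variance of $\xi$ on $S$ is at most $G^2+R^2-(\overline\xi_S)^2\le G^2$. Likewise, its variance on $S'$ is at most $G'^2$.

Next, $\omega(I)\ge n-f-f'>0$ and $\omega(S\setminus I)\le f'$. By the Cauchy--Schwarz inequality,
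\[
\omega(I)\,|\overline\xi_I-\overline\xi_S|=\Big|\int_S\Big(\mathbf 1_I-\frac{\omega(I)}{\omega(S)}\Big)(\xi-\overline\xi_S)\,d\omega\Big|\le\sqrt{\frac{\omega(I)\,\omega(S\setminus I)}{\omega(S)}}\cdot\sqrt{\omega(S)}\,G .
\]
Thus $|\overline\xi_I-\overline\xi_S|\le\sqrt{f'/(n-f-f')}\,G$, and by symmetry $|\overline\xi_I-\overline\xi_{S'}|\le\sqrt{f/(n-f-f')}\,G'$. Adding these bounds gives $R+R'\le\overline\xi_S-\overline\xi_{S'}\le D(f,G;f',G')$.

\section{Proof of Theorem \ref{thm:free}}
Any two scenarios of $\Theta$ can be labeled so that $f\le f'$ and $G\le G'$. Then
\begin{align*}
r^\star(f,G)+r^\star(f',G')&\overset{(a)}{\ge}\big(\sqrt f\,G+\sqrt{f'}\,G'\big)\cdot\frac12\Big(\frac1{\sqrt{n-2f}}+\frac1{\sqrt{n-2f'}}\Big)\\
&\overset{(b)}{\ge}\frac{\sqrt f\,G+\sqrt{f'}\,G'}{\sqrt{n-f-f'}}\overset{(c)}{\ge}D(f,G;f',G'),
\end{align*}
where (a) is Chebyshev's sum inequality, (b) uses the convexity of $u\mapsto u^{-1/2}$, and (c) uses $(\sqrt{f'}-\sqrt f)(G'-G)\ge0$. So $r^\star$ is compatible on $\Theta$, and Theorem \ref{thm:main} applies. For $\Theta=\{0,\ldots,\hat f\}\times\{\hat G\}$, the extension (\ref{eq:ext}) of $r^\star$ is the right side of Eq.~(\ref{eq:free}).

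\section{Proof of Theorem \ref{thm:price}}
By Theorem \ref{thm:main}, the least $C$ is the maximum of $D(f,G;f',G')/[r^\star(f,G)+r^\star(f',G')]$ over pairs of scenarios. By symmetry we may take $f\le f'$. The ratio is then the expression in Eq.~(\ref{eq:price}) with $k=G/G'\in[1/K,K]$ in place of $K$. Its derivative in $k$ has the sign of
\[
\frac{f'}{\sqrt{n-2f'}}-\frac f{\sqrt{n-2f}}\ge0 .
\]
So $k=K$ is a maximizer, which proves Eq.~(\ref{eq:price}).

The numbers $n-f-f'$, $n-2f$ and $n-2f'$ all lie in $[\chi^2n,n]$. Hence the ratio in Eq.~(\ref{eq:price}) lies between $\chi\frac{Kj+1}{K+j}$ and $\chi^{-1}\frac{Kj+1}{K+j}$, where $j=\sqrt{f'/f}$. Since $K\ge1$, the function $j\mapsto\frac{Kj+1}{K+j}$ is nondecreasing. The largest value of $j$ is $J$, which gives the two bounds.

\section{Proof of Theorem \ref{thm:compute}}
At a current point $z$, we compute a direction that leads toward all means $\ox_S$ that are too far from $z$, and we move in that direction. Finding descent directions for mean estimation by convex relaxation follows \citet{cherapanamjeri2019}. Our relaxation multiplies linear constraints by a second-order cone constraint, as in \citet{sturm2003}, and the steps decrease geometrically, as in \citet{goffin1977}. The main work is to show that the proof of Lemma \ref{lemma:cut} survives the relaxation with a positive margin.

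\subsection{Supporting Lemmas for Theorem \ref{thm:compute}}
In this subsection, $\Theta$ is finite and $r$ is compatible. Put
\[
s=\frac{\varepsilon^2}{40n},\qquad c=1-s,\qquad\alpha=\frac{s\varepsilon}4,\qquad r^+(f,G)=(1+\varepsilon)r(f,G)+\varepsilon G+\frac\delta2 .
\]
A \emph{type} is a triple $\theta=(f,G,R)$ with $(f,G)\in\Theta$ and $R=c^{-j}r^+(f,G)\le r^+(f,G)+B$ for some integer $j\ge0$. There are at most $|\Theta|\,[1+s^{-1}\log(1+2B/\delta)]$ types. For a type $\theta$, put
\[
n_\theta=n-f,\qquad V_\theta=n_\theta R,\qquad Q_\theta^2=G^2+R^2/c^2 .
\]
Let $\cK=\{(p,a)\in\R\times\R^d:\|a\|\le p\}$. The symmetric bilinear form $[(p,a),(p',a')]=pp'-\langle a,a'\rangle$ is nonnegative on $\cK\times\cK$.

Given $z$, put $y_i=x_i-z$ and $\rho_i=\|y_i\|$. The program $\mathrm P(z)$ has variables $U^\theta=(\nu^\theta,b^\theta)$ and $P_i^\theta=(p_i^\theta,a_i^\theta)$ in $\R\times\R^d$, for each type $\theta$ and each $i\in[n]$. It minimizes the norm of $b=\sum_\theta b^\theta$ subject to $\sum_\theta\nu^\theta=1$ and, for all $\theta$ and $i$,
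\begin{gather}
P_i^\theta\in\cK,\qquad U^\theta-P_i^\theta\in\cK,\qquad\sum_iP_i^\theta=n_\theta U^\theta,\label{eq:p1}\\
\sum_i\rho_iP_i^\theta-V_\theta U^\theta\in\cK,\qquad n_\theta Q_\theta^2U^\theta-\sum_i\rho_i^2P_i^\theta\in\cK,\label{eq:p2}\\
\sum_i\langle a_i^\theta,y_i\rangle\ge V_\theta\nu^\theta.\label{eq:p3}
\end{gather}
This is a second-order cone program with a compact feasible set.

\begin{lemma}\label{lemma:margin}
Every feasible point of $\mathrm P(z)$ satisfies $\|b\|\ge\alpha$.
\end{lemma}
\begin{proof}
For types $\theta=(f,G,R)$ and $\theta'=(f',G',R')$, possibly equal, define
\[
\pi_{\theta\theta'}=[U^\theta,U^{\theta'}],\qquad M_{\theta\theta'}=\sum_i\rho_i\Big([P_i^\theta,U^{\theta'}-P_i^{\theta'}]+[U^\theta-P_i^\theta,P_i^{\theta'}]\Big).
\]
We first show that
\begin{align}
M_{\theta\theta'}\le c\,\pi_{\theta\theta'}(V_\theta+V_{\theta'}).\label{eq:pair}
\end{align}
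Write $P_{i,1}^\theta=P_i^\theta$ and $P_{i,0}^\theta=U^\theta-P_i^\theta$. For each $i$, the four numbers $[P_{i,u}^\theta,P_{i,u'}^{\theta'}]$ with $u,u'\in\{0,1\}$ are nonnegative and sum to $\pi_{\theta\theta'}$. If $\pi_{\theta\theta'}=0$, they all vanish and Eq.~(\ref{eq:pair}) holds. Otherwise,
\[
\omega(i,u,u')=[P_{i,u}^\theta,P_{i,u'}^{\theta'}]/\pi_{\theta\theta'}
\]
defines a measure of mass $n$ on $[n]\times\{0,1\}^2$. Let $S=\{u=1\}$, $S'=\{u'=1\}$ and $\rho(i,u,u')=\rho_i$. Pairing Eqs.~(\ref{eq:p1}) and (\ref{eq:p2}) with $U^{\theta'}\in\cK$ gives
\[
\omega(S)=n_\theta,\qquad\int_S\rho\,d\omega\ge n_\theta R,\qquad\int_S\rho^2\,d\omega\le n_\theta Q_\theta^2,
\]
and likewise for $S'$. Also $\int_{S\triangle S'}\rho\,d\omega=M_{\theta\theta'}/\pi_{\theta\theta'}$.

Put $\tilde G=(Q_\theta^2-c^2R^2)^{1/2}$, and define $\tilde G'$ likewise. Since $c^{-2}-c^2\le4s/c^2\le5s$, we have $\tilde G\le G+\sqrt{5s}\,R$. If Eq.~(\ref{eq:pair}) fails, then Lemma \ref{lemma:line} applies with $cR,cR',\tilde G,\tilde G'$ and gives
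\[
c(R+R')\le D(f,\tilde G;f',\tilde G')\overset{(a)}{\le}D(f,G;f',G')+\sqrt{5ns}\,(R+R')\overset{(b)}{\le}\Big(1-\frac\varepsilon2+\frac\varepsilon{\sqrt8}\Big)(R+R').
\]
Here (a) holds because the coefficients in $D$ are at most $\sqrt n$. Step (b) uses compatibility and $r(f,G)\le R/(1+\varepsilon)\le(1-\varepsilon/2)R$, together with the same bound for $\theta'$. As $R+R'>0$, this forces $s\ge(\frac12-\frac1{\sqrt8})\varepsilon$, contradicting $s\le\varepsilon/40$. So Eq.~(\ref{eq:pair}) holds.

Now let $\beta=\|b\|$, $U=\sum_\theta U^\theta=(1,b)$ and $P_i=\sum_\theta P_i^\theta=(p_i,a_i)$. Both $P_i$ and $U-P_i$ lie in $\cK$, so $\|a_i\|\le p_i$ and $\|a_i\|\le1-p_i+\beta$. Therefore
\begin{align}
[P_i,U-P_i]&\ge p_i(1-p_i)+\|a_i\|^2-\beta\|a_i\|\nonumber\\
&=\|a_i\|-\beta p_i+(p_i-\|a_i\|)(1-p_i+\beta-\|a_i\|)\ge\|a_i\|-\beta p_i.\label{eq:cut2}
\end{align}
Let $W=\sum_\theta\nu^\theta V_\theta>0$. By Eqs.~(\ref{eq:p3}) and (\ref{eq:cut2}),
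\begin{align}
W\le\sum_i\rho_i\|a_i\|\le\frac12\sum_{\theta,\theta'}M_{\theta\theta'}+\beta\sum_\theta\sum_i\rho_ip_i^\theta.\label{eq:W}
\end{align}
By Eq.~(\ref{eq:pair}) and $[U^\theta,U]\le(1+\beta)\nu^\theta$, the first term is at most $c\sum_\theta V_\theta[U^\theta,U]\le c(1+\beta)W$. For the second term, the first coordinates of Eqs.~(\ref{eq:p1}) and (\ref{eq:p2}) give
\[
\sum_i\rho_ip_i^\theta\le\Big(\sum_ip_i^\theta\Big)^{1/2}\Big(\sum_i\rho_i^2p_i^\theta\Big)^{1/2}\le\nu^\theta n_\theta Q_\theta\le\frac3\varepsilon\,\nu^\theta V_\theta,
\]
where the last step uses $Q_\theta\le G+R/c\le R/\varepsilon+2R$. Thus Eq.~(\ref{eq:W}) implies $1\le c(1+\beta)+3\beta/\varepsilon$. Hence $s\le4\beta/\varepsilon$, which is $\beta\ge\alpha$.
\end{proof}

Let $h(z)=0$ if $\mathrm P(z)$ is infeasible. Otherwise let $h(z)=b^*/\|b^*\|$, where $b^*$ is the optimal value of the vector $b$. It is nonzero by Lemma \ref{lemma:margin}.

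\begin{lemma}\label{lemma:direction}
Let $(f,G)\in\Theta$, $|S|=n-f$, $\sigma_S\le G$ and $R_S=\|\ox_S-z\|$. If $r^+(f,G)<R_S\le r^+(f,G)+B$, then $\langle h(z),\ox_S-z\rangle\ge\alpha R_S$.
\end{lemma}
\begin{proof}
There is a type $\theta=(f,G,R)$ with $R\le R_S\le R/c$. Let $e=(\ox_S-z)/R_S$. Set $U^\theta=(1,e)$, set $P_i^\theta=U^\theta$ for $i\in S$, and set all other variables to zero. This point is feasible, because
\[
\sum_{i\in S}\rho_i\ge\sum_{i\in S}\langle e,y_i\rangle=n_\theta R_S\ge V_\theta,\qquad\sum_{i\in S}\rho_i^2=n_\theta(\sigma_S^2+R_S^2)\le n_\theta Q_\theta^2 .
\]
It has $b=e$. The feasible values of $b$ form a convex set whose point of least norm is $b^*$, so $\langle b^*,e\rangle\ge\|b^*\|^2$. Hence $\langle h(z),e\rangle\ge\|b^*\|\ge\alpha$.
\end{proof}

\begin{lemma}\label{lemma:iterate}
Let $E_t=(1-\alpha^2/8)^tB$, $z_0=x_1$ and $z_{t+1}=z_t+\frac{\alpha E_t}4h(z_t)$. If $(f,G)\in\Theta$, $|S|=n-f$ and $\sigma_S\le G$, then $\|z_t-\ox_S\|\le r^+(f,G)+E_t$ for all $t\ge0$.
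\end{lemma}
\begin{proof}
Write $R_t=\|z_t-\ox_S\|$, $r^+=r^+(f,G)$ and $\eta_t=\alpha E_t/4$. The claim holds for $t=0$ since $R_0\le B$. Assume it for $t$.

\textbf{(Case 1):} $R_t\le\max(r^+,E_t/4)$. Then $R_{t+1}\le R_t+\eta_t\le r^++E_t/2\le r^++E_{t+1}$.

\textbf{(Case 2):} $R_t>\max(r^+,E_t/4)$. Then $\eta_t\le\alpha R_t$, and Lemma \ref{lemma:direction} applies because $R_t\le r^++B$. Hence
\[
R_{t+1}^2\le R_t^2-2\alpha\eta_tR_t+\eta_t^2\le R_t^2-\alpha\eta_tR_t\le(R_t-\alpha\eta_t/2)^2 .
\]
So $R_{t+1}\le R_t-\alpha^2E_t/8\le r^++E_{t+1}$.
\end{proof}

\subsection{Remaining Proof of Theorem \ref{thm:compute}}
If $B\le\delta$, return $x_1$. Otherwise put $\varepsilon_0=\varepsilon/4$ and $\delta_0=\delta/(4\sqrt n)$. Form the grid $G_j=\delta_0(1+\varepsilon_0/\sqrt n)^j$, $j\ge0$, stopping at the first value that is at least $B$. Let $\Theta_0$ consist of the pairs $(f,G_j)$ with $f$ occurring in $\Theta$. It has $\mathcal O(n^{3/2}\Lambda/\varepsilon)$ elements, and $\bar r$ is compatible on it by Eq.~(\ref{eq:extcompat}).

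Apply Lemma \ref{lemma:iterate} with $(\Theta_0,\bar r,\varepsilon_0,\delta_0)$ in place of $(\Theta,r,\varepsilon,\delta)$, so that $\alpha=\varepsilon_0^3/(160n)$. Return $z=z_t$ for
\[
t=\lceil8\alpha^{-2}\log(2B/\delta_0)\rceil=\mathcal O(n^2\varepsilon^{-6}\Lambda),
\]
which ensures $E_t\le\delta_0/2$. Each step solves one program with $\mathcal O(nd)$ variables per type and polynomially many types.

Let $S\in\cS$ and $f=n-|S|$. Since $\sigma_S\le B$, there is a least grid value $G\ge\sigma_S$, and it satisfies $G\le\sigma_S+\varepsilon_0\sigma_S/\sqrt n+\delta_0$. As $\lambda_f\le\sqrt n$, we get $\bar r(f,G)\le\bar r(f,\sigma_S)+\varepsilon_0\sigma_S+\sqrt n\,\delta_0$. Therefore
\[
\|z-\ox_S\|\le(1+\varepsilon_0)\bar r(f,G)+\varepsilon_0G+\delta_0\le(1+\varepsilon_0)\bar r(f,\sigma_S)+4\varepsilon_0\sigma_S+4\sqrt n\,\delta_0,
\]
which implies Eq.~(\ref{eq:compute}).

\section{Proof of Theorem \ref{thm:lower}}
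Fix $(f,G),(f',G')\in\Theta$, and take $x,S,S'$ from Appendix \ref{app:nec}. Give each client $k\in[n]$ the loss
\[
\ell_k(w)=\frac\mu2\|w\|^2-\langle x_k,w\rangle .
\]
Each $\ell_k$ is $L$-smooth. For any honest set $\cH$,
\[
\nabla\ell_\cH(w)=\mu w-\ox_\cH,\qquad\nabla\ell_k(w)-\nabla\ell_\cH(w)=\ox_\cH-x_k,\qquad\ell_\cH(w)-\ell^*=\frac{\|\nabla\ell_\cH(w)\|^2}{2\mu}.
\]
So $\cH=S$ gives a problem in scenario $(f,G)$, and $\cH=S'$ gives one in scenario $(f',G')$. Both satisfy Assumptions \ref{a:bound}--\ref{a:PL}, and on both the two guarantees in the theorem are equivalent.

In each problem, let every Byzantine client $k$ follow the protocol with the loss $\ell_k$. Then $\hat w_T$ has the same distribution in the two problems. By the triangle inequality and Jensen's inequality,
\[
D(f,G;f',G')=\|\ox_S-\ox_{S'}\|\le\big(\E\|\mu\hat w_T-\ox_S\|^2\big)^{1/2}+\big(\E\|\mu\hat w_T-\ox_{S'}\|^2\big)^{1/2}.
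\]
Letting $T\to\infty$ gives Eq.~(\ref{eq:compat}).

\section{Proof of Theorem \ref{thm:upper}}
\subsection{Supporting Lemma for Theorem \ref{thm:upper}}
\begin{lemma}\label{lemma:drift}
Let $g_t=\nabla\ell_\cH(w_t)$, and let $\hat g_t$ be the output of $\cA_r$ in Eq.~(\ref{eq:server}). Under the conditions of Theorem \ref{thm:upper},
\[
\|\hat g_t-g_t\|\le\bar r(f,G)+\zeta G+\zeta\|g_t\| .
\]
\end{lemma}
\begin{proof}
Fix $k\in\cH$ and put $u_h=\|w_{t,h}^{(k)}-w_t\|$. By Eq.~(\ref{eq:local}) and smoothness, $u_{h+1}\le(1+\gamma L)u_h+\gamma\|\nabla\ell_k(w_t)\|$, and $u_0=0$. Hence for $h\le H$,
\[
Lu_h\le\big((1+\gamma L)^h-1\big)\|\nabla\ell_k(w_t)\|\le2\gamma Lh\,\|\nabla\ell_k(w_t)\|,
\]
where we used $\gamma Lh\le1$ and $e^v-1\le2v$ on $[0,1]$. The input of client $k$ to the aggregator is $x_k=\frac1H\sum_{h=0}^{H-1}\nabla\ell_k(w_{t,h}^{(k)})$. Averaging over $h$ gives
\[
\|x_k-\nabla\ell_k(w_t)\|\le\gamma L(H-1)\|\nabla\ell_k(w_t)\| .
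\]
By Assumption \ref{a:hetero}, the root mean square of $\|\nabla\ell_k(w_t)\|$ over $\cH$ is at most $G+\|g_t\|$. So the root mean square of $\|x_k-\nabla\ell_k(w_t)\|$ over $\cH$ is at most $q=\gamma L(H-1)(G+\|g_t\|)$. It follows that $\|\ox_\cH-g_t\|\le q$ and $\sigma_\cH\le G+q$. By Item \ref{item:suf} of Theorem \ref{thm:main} and the properties of $\bar r$,
\[
\|\hat g_t-g_t\|\le\bar r(f,G+q)+q\le\bar r(f,G)+(1+\lambda_f)q .
\]
The lemma follows from $\lambda_f\le\lambda_{\hat f}$.
\end{proof}

\subsection{Remaining Proof of Theorem \ref{thm:upper}}
Put $\eta=\gamma H\le1/L$ and $E=\bar r(f,G)+\zeta G$. Since $w_{t+1}=w_t-\eta\hat g_t$,
\begin{align}
\ell_\cH(w_{t+1})&\overset{(a)}{\le}\ell_\cH(w_t)-\eta\langle g_t,\hat g_t\rangle+\frac\eta2\|\hat g_t\|^2=\ell_\cH(w_t)-\frac\eta2\|g_t\|^2+\frac\eta2\|\hat g_t-g_t\|^2\nonumber\\
&\overset{(b)}{\le}\ell_\cH(w_t)-\frac{\eta(1-\zeta)}2\|g_t\|^2+\frac{\eta E^2}{2(1-\zeta)},\label{eq:descent}
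\end{align}
where (a) uses smoothness and $\eta L\le1$, and (b) uses Lemma \ref{lemma:drift} and the convexity bound $(E+\zeta\|g_t\|)^2\le\frac{E^2}{1-\zeta}+\zeta\|g_t\|^2$. Summing Eq.~(\ref{eq:descent}) over $t=0,\ldots,T-1$ and using $\ell_\cH(w_T)\ge\ell^*$ proves Eq.~(\ref{eq:grad}).

Under Assumption \ref{a:PL}, Eq.~(\ref{eq:descent}) gives
\[
\ell_\cH(w_{t+1})-\ell^*\le\big(1-(1-\zeta)\mu\eta\big)[\ell_\cH(w_t)-\ell^*]+\frac{\eta E^2}{2(1-\zeta)} .
\]
Here $0<(1-\zeta)\mu\eta\le1$. Unrolling the recursion and bounding the geometric sum by $1/[(1-\zeta)\mu\eta]$ proves Eq.~(\ref{eq:gap}).

\end{document}
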